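# An Elementary Proof of the PhaseMax Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** PhaseMax is a convex program that estimates a signal in $\mathbb C^n$ from $m$ magnitude measurements and an initial guess. For Gaussian measurements, Salehi, Abbasi and Hassibi located its phase transition at $m/n=4/\cos^2\theta$, where $\theta$ is the angle between the guess and the signal. Their argument goes through the Convex Gaussian Min-max Theorem. We give a complete proof from a least-squares lemma and one planar Gaussian integral. No Gaussian comparison inequality, Gaussian concentration or kinematic formula is assumed. With probability tending to one, recovery is exact above the threshold and the error is bounded away from zero below it. At the threshold the error tends to zero, which corrects the boundary case of the original statement.

## I. Introduction

In phase retrieval, one observes the magnitudes of linear measurements of a signal but not their phases, as happens in optics and crystallography. Semidefinite relaxations solve this problem with provable guarantees [2], at the price of a matrix variable. PhaseMax, due to Goldstein and Studer [3] and to Bahmani and Romberg [4], keeps the original variable and uses an initial guess instead.

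Sufficient conditions of the form $m\ge Cn$ appear in [3]–[5]. For real signals, the sharp constant was predicted in [6] and proved in [7], [8] with the Convex Gaussian Min-max Theorem (CGMT) [9]. Salehi, Abbasi and Hassibi [1] found the constant for complex signals. They pass to a real linear program, apply the CGMT, reduce the auxiliary min-max problem to a deterministic program in two variables, and read off the threshold from its maximizer. The last two steps are stated without proof, with a pointer to [7]. We know of no other proof for complex signals.

This paper replaces that chain by one observation. On each face of a polyhedral cone, the distance to a Gaussian affine subspace is a least-squares residual, and the least-squares fit preserves rotational symmetry. This determines when the subspace meets the cone, and the threshold then follows from the law of large numbers.

Several ingredients come from earlier work.

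- Aligning the phases of the measurement vectors is done in [1], [3].
- Absorbing the non-Gaussian columns into a cone, which leads to a quantity of the form $\min_t\mathbb E(\xi-tr)_+^2$, is the approach of Candès and Sur [13] to logistic regression. They then invoke the approximate kinematic formula [10].
- Corollary IV.1 below is a qualitative case of that formula, and the identity in Lemma IV.2 is a known consequence of the exact conic kinematic formula. We prove both directly. The decomposition by faces and the chi-square identity are standard [11], [12]. We have not seen the least-squares proof elsewhere.
- The correction step in Section IV-D is a single-vector version of Kashin's representation [14].

Section II fixes the notation and the model, Section III states the theorem, and Section IV proves it.

## II. Problem Setup

### A. Notations

We write $j$ for the imaginary unit and $\star$ for the conjugate transpose. Inequalities, absolute values and positive parts $(\cdot)_+$ of vectors are entrywise. A *box* is a set $[u,v]=\{z:u\le z\le v\}$. The cone generated by $Q$ is $\operatorname{cone}(Q)$, and $K^\circ$ is the polar of a cone $K$. A real vector or matrix is *standard* if its entries are iid $\mathcal N(0,1)$. "W.h.p." means with probability tending to one. Limits of random variables are in probability, and constants do not depend on $n$.

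We use two textbook facts.

**(F1)** If $G$ is a standard $m\times k$ matrix with $k\le m/2$, then w.h.p. $\|Gy\|\ge\frac14\sqrt m\,\|y\|$ for all $y$. Indeed, for $k=\lfloor m/2\rfloor$ the least singular value is $(1-2^{-1/2}+o(1))\sqrt m$ [15].

**(F2)** If random convex functions on $\mathbb R$ converge pointwise to a finite deterministic function $f$, they converge uniformly on compact sets [16]. By convexity, if also $f(t)\to\infty$ as $|t|\to\infty$, their infima converge to $\min f$.

### B. Setup

Let $a_1,\dots,a_m\in\mathbb C^n$ be independent circular complex Gaussian vectors with mean zero and identity covariance. The signal $x_0$ and the guess $x_{\rm init}$ are nonzero and independent of them. Given $b_i=|a_i^\star x_0|$, PhaseMax returns

$$\hat x\in\arg\max\big\{\operatorname{Re}x_{\rm init}^\star x\ :\ |a_i^\star x|\le b_i,\ 1\le i\le m\big\}.\tag{1}$$

Every statement about $\hat x$ below holds for all maximizers. The error and the angle $\theta\in[0,\pi/2]$ are defined by

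$$\mathbf D(\hat x,x_0)=\min_{\alpha}\frac{\|e^{j\alpha}\hat x-x_0\|}{\|x_0\|},\qquad \cos\theta=\frac{|x_{\rm init}^\star x_0|}{\|x_{\rm init}\|\,\|x_0\|}.$$

## III. Main Result

**Theorem III.1.** *Fix $\theta$ and $\delta>4$, and let $n\to\infty$ with $m/n\to\delta$. Put $\delta_{\rm rec}=4/\cos^2\theta\in[4,\infty]$.*

*(a) If $\delta>\delta_{\rm rec}$, then w.h.p. $\mathbf D(\hat x,x_0)=0$.*

*(b) If $\delta<\delta_{\rm rec}$, there is a constant $\gamma>0$ such that w.h.p. $\mathbf D(\hat x,x_0)>\gamma$.*

*(c) If $\delta=\delta_{\rm rec}$, then $\mathbf D(\hat x,x_0)\to0$ in probability.*

The idea is as follows. Recovery is decided by whether a random subspace of $\mathbb R^m$, of dimension about $2n$, misses a certain cone. It does so when $2n$ is smaller than the squared distance from a standard vector to that cone. This squared distance is about $\frac m2\cos^2\theta$.

*Remark 1.* The theorem in [1] asserts that $\mathbf D\to0$ in probability if and only if $\delta>\delta_{\rm rec}$. Parts (a) and (b) prove this, in a stronger form, whenever $\delta\ne\delta_{\rm rec}$. Part (c) shows that the condition must read $\delta\ge\delta_{\rm rec}$. For real signals, the same change occurs between [7, Theorem 2] and [8, Theorem 3].

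*Remark 2.* The threshold for exact recovery, in both directions, needs only Sections IV-A to IV-C and the first half of the proof of Lemma IV.4. The remainder controls the size of $\mathbf D$. The real program in [1] is linked to (1) only through the event of exact recovery, so it does not by itself give that control.

## IV. Proof

### A. Introducing the Real Cone

By scaling, the choice of global phase and unitary invariance, we may take
$$x_0=e_1,\qquad x_{\rm init}=e_1\cos\theta+e_2\sin\theta.$$
Let $A$ have rows $\sqrt2\,a_i^\star$, each multiplied by the phase that makes its first entry positive. From now on $b$ denotes the first column of $A$, so the constraints read $|Ax|\le b$. The $b_i$ are iid with density $se^{-s^2/2}$ on $s>0$. The real and imaginary parts of the other columns are independent standard vectors, independent of $b$. Almost surely $A$ is injective, so (1) has a maximizer.

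Write the second column as $g+jg'$, and put
$$r=r_\theta=b\sin\theta-g\cos\theta.$$
For $w\in\mathbb C^n$, let $y\in\mathbb R^{2n-3}$ list $\operatorname{Im}w_2$ and the real and imaginary parts of $w_3,\dots,w_n$. Then
$$\operatorname{Re}Aw=b\operatorname{Re}w_1+g\operatorname{Re}w_2+G_0y,\tag{2}$$
where $G_0$ is standard and independent of $(b,g)$. The next lemma ties the error to the polyhedral cone
$$K_0=\{tr-p:\ t\in\mathbb R,\ p\ge0\}.$$

**Lemma IV.1.** *Let $\theta<\pi/2$. For every maximizer $\hat x$ there are $t\in\mathbb R$, $y\in\mathbb R^{2n-3}$ and $p\in[0,2b]$ with*
$$G_0y=tr-p,\qquad \|A(\hat x-x_0)\|^2\le8\,b^Tp.$$
*If $r$ has entries of both signs, which holds w.h.p., then $y=0$ forces $p=0$.*

*Proof.* The objective at $\hat x$ is at least $\cos\theta>0$. So for some $s\in(0,1]$ the feasible point $x=s\hat x$ has objective exactly $\cos\theta$. Then $w=x-x_0$ satisfies $(\operatorname{Re}w_1,\operatorname{Re}w_2)=t(-\sin\theta,\cos\theta)$ for some $t$. Put $p=-\operatorname{Re}Aw$, so that (2) reads $G_0y=tr-p$.

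The constraint $|b+Aw|\le b$ gives $0\le p\le2b$ and, on squaring and summing, $\|Aw\|^2\le2b^Tp$. Also
$$\|A(\hat x-x)\|=\|A\hat x\|-\|Ax\|\le\|b\|-\|Ax\|\le\|Aw\|,$$
so $\|A(\hat x-x_0)\|\le2\|Aw\|$. Finally, $y=0$ gives $tr=p\ge0$, which forces $t=0$ when $r$ has both signs. ∎

### B. A Least-Squares Lemma

Let $K\subseteq\mathbb R^d$ be a polyhedral cone. For a face $F$, let $P_F$ be the orthogonal projector onto $F^\perp$. The points whose nearest point in $K$ lies in the relative interior of $F$ form the convex *cell*
$$\mathcal C_F=\operatorname{relint}F+(K^\circ\cap F^\perp).$$
The cells partition $\mathbb R^d$. At $z\in\mathcal C_F$, the convex function $\operatorname{dist}(\cdot,K)^2$ has value $\|P_Fz\|^2$ and gradient $2P_Fz$. Whether $z$ lies in $\mathcal C_F$, or in its interior, depends only on the *directions* of $P_Fz$ and $z-P_Fz$.

For a standard $\xi\in\mathbb R^d$, define $N=\dim F^\perp$, where $\mathcal C_F$ is the cell containing $\xi$.

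**Lemma IV.2.** *If $G$ is a standard $d\times k$ matrix independent of $\xi$, then*
$$\mathbb P(\xi+Gy\notin K\text{ for all }y)=\mathbb P(N>k).$$

*Proof.* Call a face *good* if $\dim F^\perp>k$. Almost surely, the least-squares problem
$$\min_y\|P_F(\xi+Gy)\|^2\tag{3}$$
has value zero if $F$ is not good, and has a positive value and a unique solution $y_F$ if $F$ is good. For good $F$ put $z_F=\xi+Gy_F$.

Let $T$ be an orthogonal matrix preserving $F^\perp$. Replacing $(\xi,G)$ by $(T\xi,TG)$ preserves its law, leaves $y_F$ unchanged, and sends $z_F$ to $Tz_F$. So the components of $z_F$ in $F^\perp$ and $\operatorname{span}F$ have independent uniform directions, just like those of $\xi$. (The second component is almost surely nonzero unless $F=\{0\}$, because $y_F$ depends only on $P_F\xi$ and $P_FG$.) Since the boundary of a convex set is null,
$$\mathbb P(z_F\in\mathcal C_F)=\mathbb P(z_F\in\operatorname{int}\mathcal C_F)=\mathbb P(\xi\in\mathcal C_F).\tag{4}$$

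Now consider the convex function $\Phi(y)=\operatorname{dist}(\xi+Gy,K)^2$. It attains its minimum, since $K+\operatorname{range}G$ is polyhedral and hence closed. Suppose the minimum is positive and is attained at $y$, with $\xi+Gy\in\mathcal C_F$. Then $\nabla\Phi(y)=0$ says that $y$ solves (3) with a positive value. So $F$ is good and $z_F\in\mathcal C_F$.

Conversely, suppose $F$ is good and $z_F\in\operatorname{int}\mathcal C_F$. Near $y_F$, the function $\Phi$ equals the objective of (3). So $y_F$ is the unique minimizer of $\Phi$, and the minimum is positive. By uniqueness, this happens for at most one $F$.

Thus $\mathbb P(\min\Phi>0)$ is the sum of (4) over the good faces, which is $\mathbb P(N>k)$. ∎

**Corollary IV.1.** *Fix $c>0$, and let $d\to\infty$ with $2\le k\le d$. Let $\xi\in\mathbb R^d$ and $G\in\mathbb R^{d\times k}$ be standard. Let $K$ be a polyhedral cone and $Q$ a bounded box, possibly random but independent of $\xi$ and $G$.*

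*(i) If w.h.p. $\operatorname{dist}(\xi,K)^2\ge k+cd$, then w.h.p. $Gy\in K$ only for $y=0$.*

*(ii) If w.h.p. $\operatorname{dist}(\xi,sQ)^2\le k-cd$ for some $s>0$, then w.h.p. $Gy\in Q$ for some $y\ne0$.*

*Proof.* In case (ii), take $K=\operatorname{cone}(Q)$. Cells depend only on directions, so given $K$ and the cell of $\xi$, the variable $\operatorname{dist}(\xi,K)^2$ is chi-square with $N$ degrees of freedom. Hence
$$\mathbb E\big(\operatorname{dist}(\xi,K)^2-N\big)^2\le2d.$$
By Chebyshev's inequality, $\mathbb P(N<k)$ tends to $0$ in case (i) and to $1$ in case (ii). Lemma IV.2, applied to the first column of $G$ and the other $k-1$ columns, gives
$$\mathbb P(Gy\in K\text{ for some }y\text{ with }y_1>0)=\mathbb P(N<k).$$

For (i), the set $\{y:Gy\in K\}$ has a rotation-invariant law. If it contains a nonzero point, it meets an independent uniformly oriented open half-space with probability at least $1/2$. So it contains a nonzero point with probability at most $2\,\mathbb P(N<k)$.

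For (ii), $G$ is almost surely injective, and every nonzero point of $\operatorname{cone}(Q)$ has a positive multiple in $Q$. ∎

### C. Computing the Phase Transition

Let $\theta<\pi/2$, and let $\xi\in\mathbb R^m$ be standard and independent of $A$. For $0<M\le\infty$ put
$$S_M(t)=\frac1m\operatorname{dist}\big(\xi,\ tr+[-Mb,0]\big)^2,\qquad f_M(t)=\mathbb E\,S_M(t).$$
In particular, $S_\infty(t)=\frac1m\|(\xi-tr)_+\|^2$. Each $S_M$ is an average of iid convex functions, so $S_M(t)\to f_M(t)$. For finite $M$ we have $f_M(t)>f_\infty(t)$, because $\xi_1-tr_1<-Mb_1$ with positive probability. By dominated convergence, $f_M(t)\to f_\infty(t)$ as $M\to\infty$.

**Lemma IV.3.** *For all real $t$,*
$$f_\infty(t)=\tfrac12\big(\sqrt{1+t^2}-t\sin\theta\big)^2.$$
*The minimum is $\frac12\cos^2\theta$, attained at $t=\tan\theta$.*

*Proof.* The density of $b_1$ is $\sqrt{2\pi}\,s_+$ times the standard normal density. Therefore
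$$f_\infty(t)=\sqrt{2\pi}\,(1+t^2)\,\mathbb E[U_+V_+^2],$$
where $U,V$ are jointly normal $\mathcal N(0,1)$ variables with correlation $-\cos\psi$, and $\psi\in(0,\pi)$ is given by $\cos\psi=t\sin\theta/\sqrt{1+t^2}$. In polar coordinates, $V=\varrho\sin\alpha$ and $U=\varrho\sin(\psi-\alpha)$, with $\mathbb E\varrho^3=3\sqrt{\pi/2}$. Hence
$$\sqrt{2\pi}\,\mathbb E[U_+V_+^2]=\frac32\int_0^\psi\sin(\psi-\alpha)\sin^2\alpha\,d\alpha=\frac{(1-\cos\psi)^2}{2}.$$
This is the formula. By Cauchy–Schwarz, $\sqrt{1+t^2}\ge\cos\theta+t\sin\theta$, with equality at $t=\tan\theta$. ∎

Since $f_M(t)\ge f_\infty(t)\to\infty$ as $|t|\to\infty$, (F2) gives
$$\inf_tS_M(t)\to\min_tf_M(t)\qquad(0<M\le\infty).\tag{5}$$

**Proof of Theorem III.1(a).** By (5) and Lemma IV.3,
$$\frac{\operatorname{dist}(\xi,K_0)^2}{m}=\inf_tS_\infty(t)\ \to\ \frac{\cos^2\theta}2>\frac2\delta=\lim\frac{2n-3}m.$$
By Corollary IV.1(i), w.h.p. $y=0$ in Lemma IV.1. Hence $p=0$ and $\hat x=x_0$. ∎

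### D. Failure Below the Threshold

Assume $4<\delta<\delta_{\rm rec}$, so that $\theta>0$. Fix $\phi\in(0,\theta)$ and $\eta>0$ with $\delta\cos^2\phi<4(1-\eta)$. Put $\ell=\lfloor\eta n\rfloor$ and split
$$A=[\,b\quad g+jg'\quad B\quad H\,],$$
where $H$ has $\ell$ columns. We find an ascent direction without using $H$, and then use $H$ to make a step of constant length feasible.

**Lemma IV.4.** *There are constants $\beta,C>0$ and a random $w\in\mathbb C^{n-\ell}\times\{0\}$ such that $x_{\rm init}^\star w=\beta$, the matrix $H$ is independent of $(b,Aw)$, and w.h.p.*
$$\operatorname{Re}Aw\le0,\qquad \sum_i\frac{|(Aw)_i|^3}{b_i}\le Cm.$$

*Proof. The real part.* Identify the domain of $B$ with $\mathbb R^k$, where $k=2(n-2-\ell)$. Then $\operatorname{Re}Bv=\Gamma v$ and $\operatorname{Im}Bv=\Gamma Jv$, where $\Gamma$ is standard and $J$ is multiplication by $-j$. We may generate $\Gamma$ as $GO$, with $G$ standard and $O$ Haar orthogonal, independent of each other and of the other columns.

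Put $t=\tan\phi$ and $Q=tr_\phi+[-Mb,0]$. Apply Section IV-C with $\phi$ in place of $\theta$. For a large constant $M$,
$$\frac{\operatorname{dist}(\xi,Q)^2}m\to f_M(t)<\frac{2(1-\eta)}\delta=\lim\frac km.$$
By Corollary IV.1(ii), w.h.p. $Gy\in Q$ for some $y\ne0$. Choose such a $y$ as a measurable function of $(G,b,g)$, taking a fixed unit vector if none exists. Set
$$w=(-t\sin\phi,\ t\cos\phi,\ O^Ty,\ 0).$$
Then $x_{\rm init}^\star w=t\sin(\theta-\phi)=:\beta>0$, and w.h.p.
$$\operatorname{Re}Aw=Gy-tr_\phi\in[-Mb,0].$$
(This already rules out exact recovery, since $w-\frac\beta2x_0$ is a strictly feasible ascent direction at $x_0$.)

*The imaginary part.* We have $\operatorname{Im}Aw=g't\cos\phi+Gz$, where $z=OJO^Ty$. Given $(G,b,g,g')$, the vector $z$ is uniform on the sphere of radius $\|y\|$ in $y^\perp$. Indeed, it lies on that sphere, and its law is invariant under orthogonal maps fixing $y$.

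Independently of everything else, let $\tau$ be distributed as one coordinate of a uniform unit vector in $\mathbb R^k$. Then
$$\omega=\big(\tau y+\sqrt{1-\tau^2}\,z\big)/\|y\|$$
is a uniform unit vector independent of $(G,b,g,g')$. So $h=G\omega$ is standard and independent of $(b,g,g')$.

W.h.p. $|\tau|\le1/2$, and then $|Gz|\le2\|y\|\,|h|+|Gy|$. Since $Gy\in Q$, the vector $|Gy|$ is at most a constant times $b+|g|$. By (F1), $\|y\|$ is therefore w.h.p. bounded by a constant. Thus w.h.p.
$$|Aw|\le C'\,(b+|g|+|g'|+|h|)$$
for a constant $C'$. As $\mathbb E[1/b_1]<\infty$, the law of large numbers gives the claimed bound. ∎

**Proof of Theorem III.1(b).** Let $x=x_0+\epsilon w$ and $\zeta=Aw$, where $\epsilon>0$ is a small constant chosen below. Let $q\in\mathbb C^m$ be the radial excess of $Ax$, so that $|Ax-q|\le b$ and $|q|=(|Ax|-b)_+$. When $\operatorname{Re}\zeta\le0$,
$$|q_i|\le\sqrt{b_i^2+\epsilon^2|\zeta_i|^2}-b_i\le\min\big(\epsilon|\zeta_i|,\ \epsilon^2|\zeta_i|^2/b_i\big).$$
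Multiplying the two bounds and using Lemma IV.4, we get $\|q\|^2\le C\epsilon^3m$ w.h.p.

Identify $\mathbb C^m$ with $\mathbb R^{2m}$. Acting on real vectors, $H$ is a standard $2m\times\ell$ matrix, independent of $(b,q)$. Let $R$ be the box $\{v:|\operatorname{Re}v|\le b,\ |\operatorname{Im}v|\le b\}$, and let $\xi\in\mathbb R^{2m}$ be an independent standard vector. Then
$$\operatorname{dist}(\xi,LR)^2/m\to2\,\mathbb E(|\xi_1|-Lb_1)_+^2,$$
and this limit vanishes as $L\to\infty$. Fix $L$ so that w.h.p. $\operatorname{dist}(\xi,LR)\le\frac13\sqrt\ell$.

Put $\gamma=\beta\epsilon/4$ and $Q'=\gamma R-q$. If $\epsilon$ is small enough, then $\gamma<1/2$ and w.h.p.
$$\operatorname{dist}\Big(\xi,\frac L\gamma Q'\Big)\le\frac{\sqrt\ell}3+\frac{4L}\beta\sqrt{C\epsilon m}\le\frac{2\sqrt\ell}3.$$
By Corollary IV.1(ii), w.h.p. some $u\in\mathbb R^\ell$ has $q+Hu\in\gamma R$. Then $x'=x+(0,u)$ satisfies
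$$|Ax'|\le|Ax-q|+|q+Hu|\le(1+2\gamma)b,\qquad x_{\rm init}^\star x'=\cos\theta+4\gamma.$$
So $x'/(1+2\gamma)$ is feasible, and
$$\mathbf D(\hat x,x_0)\ge|x_{\rm init}^\star\hat x|-\cos\theta\ge\frac{\cos\theta+4\gamma}{1+2\gamma}-\cos\theta\ge\frac{2\gamma}{1+2\gamma}>\gamma.\qquad∎$$

### E. The Boundary Case

**Proof of Theorem III.1(c).** Here $\theta<\pi/2$. Fix $\epsilon\in(0,1)$, and define
$$\mathcal P=\{p\in[0,2b]:b^Tp\ge\epsilon m\},\qquad K_\epsilon=\mathbb Rr-\operatorname{cone}(\mathcal P).$$
W.h.p. $b\in\mathcal P$, so $\mathcal P$ is nonempty. With $\xi$ as in Section IV-C, write its nearest point in $K_\epsilon$ as $tr-sp$, where $s\ge0$ and $p\in\mathcal P$. This point has norm at most $\|\xi\|$, so
$$\|(-tr)_+\|\le\|\xi\|,\qquad s\epsilon m\le s\,b^Tp\le\|b\|\,\big(|t|\,\|r\|+\|\xi\|\big).$$
The norms of $\xi$, $b$, $r_+$ and $(-r)_+$, divided by $\sqrt m$, have positive finite limits. Hence w.h.p. $|t|$, and then $s$, are bounded by constants, and so $sp\le Mb$ for a constant $M<\infty$. By (5), w.h.p.
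$$\frac{\operatorname{dist}(\xi,K_\epsilon)^2}m\ge\inf S_M\ \to\ \min f_M>\frac{\cos^2\theta}2=\frac2\delta.$$
The strict inequality holds because $f_M>f_\infty$ everywhere and $f_M$ attains its minimum.

By Corollary IV.1(i), w.h.p. $G_0y\in K_\epsilon$ only for $y=0$. The vector $p$ of Lemma IV.1 then cannot lie in $\mathcal P$, since that would force $y=0$ and hence $p=0$. Therefore $\|A(\hat x-x_0)\|^2\le8\epsilon m$.

Finally, $\|Av\|$ is at least the norm of $(\sqrt2\operatorname{Re}a_i^\star v)_{i\le m}$, which is a standard $m\times2n$ matrix applied to $v\in\mathbb R^{2n}$. By (F1), w.h.p. $\|\hat x-x_0\|^2\le128\,\epsilon$. Since $\epsilon$ was arbitrary, the proof is complete. ∎
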